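\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,boxed]{algorithm2e}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bigL}{\mathcal{L}}
\newcommand{\smt}{\operatorname{smt}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\backtrack}{\texttt{backtrack}}
\newcommand{\offer}{\texttt{offer}}

\begin{document}

\title{Running Dijkstra-Steiner to the end:\\ a short proof of correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hougardy, Silvanus and
Vygen that the Dijkstra-Steiner algorithm finds an optimum Steiner tree in every
connected graph with positive edge costs, whichever valid lower bound guides it.
We let the algorithm continue until its queue is empty. The final labels then
satisfy two triangle inequalities, and these imply optimality by a one-line
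induction. The argument extends to the version of the algorithm with pruning.
\end{abstract}

\section{Introduction}

An instance of the Steiner tree problem consists of a connected undirected graph
$G$ with edge costs $c$ and a set $R \subseteq V(G)$ of terminals. The task is
to find a cheapest tree in $G$ that contains $R$. We write $n$, $m$ and $k$ for
the numbers of vertices, edges and terminals.

Dreyfus and Wagner \cite{DW} solved the problem by dynamic programming over
pairs of a vertex and a set of terminals. Erickson, Monma and Veinott \cite{EMV}
brought the run time down to $\bigO(3^k n + 2^k(n \log n + m))$. The
Dijkstra-Steiner algorithm of Hougardy, Silvanus and Vygen \cite{HSV} visits
these pairs in best-first order, in the manner of Dijkstra \cite{Dij}, and
steers the search by a lower bound on the remaining cost, in the manner of Hart,
Nilsson and Raphael \cite{HNR}. The main theorem of \cite{HSV} says that the
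output is optimum whenever the lower bound is \emph{valid}
(Definition~\ref{def:valid}). Fichte, Hecher and Schidler \cite{FHS} later
allowed weaker bounds by modifying the algorithm; their variant is not considered
here.

The proof in \cite{HSV} maintains eight invariants. To see that a newly selected
label is optimum, it finds a suitable non-permanent label inside an optimum
tree, using a minimal family of branches at a carefully chosen vertex. The
shortest earlier route known to us goes through the work of Felzenszwalb and
McAllester \cite[Theorem~2]{FM}, who added lower bounds to Knuth's
generalization \cite{Knu} of Dijkstra's algorithm. They also show inductively
that each selected label is optimum. They take a hypothetical cheaper
derivation, find a step in it that leaves the set of permanent labels, and
propagate the lower bound from there to the root. To apply this to Steiner
trees, one still has to verify their monotonicity condition and to identify
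cheapest derivations with optimum trees. (The Dijkstra-Steiner algorithm is also
treated in the textbook \cite{KV}, which we could not consult for comparison.)

Our proof has no invariant about optimality and no search along the boundary of
the permanent labels. We ignore the stopping criterion and examine the final
labels. The lower bound enters only through one inequality about a single
update, which shows that the final labels satisfy two triangle inequalities.
Steiner trees are then handled by deleting one edge, in a step that mentions
neither the queue nor the lower bound.

The ingredients are known, and our contribution is their arrangement. Checking
the edge inequalities at termination is a standard way to verify Dijkstra's
algorithm; see, e.g., \cite[Section~4.4]{SW}. Our two inequalities are the
inequality form of the recursion in \cite{DW,EMV}, and Martin, Rardin and
Campbell \cite{MRC} study such inequalities for dynamic programs in general.
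That labels are selected in nondecreasing order of their keys appears in
\cite[Theorem~3]{FM}. There it comes after the optimality proof, whereas here it
is the means of proving optimality.

Section~\ref{sec:algo} states the algorithm, proves it correct and recalls its
run time. Section~\ref{sec:pruning} extends the proof to pruning, and
Section~\ref{sec:discussion} reviews which assumptions were needed.

\section{The Algorithm}
\label{sec:algo}

As in \cite{HSV}, all edge costs are positive; edges of cost zero can be
contracted beforehand. Graphs are finite and simple. For $X \subseteq V(G)$, let
$\smt(X)$ be the minimum cost of a tree containing $X$. This is also the minimum
cost of a connected subgraph containing $X$. Fix a root $r_0 \in R$ and put
$S := R \setminus \{r_0\}$.

\begin{definition}[\cite{HSV}]
\label{def:valid}
A \emph{valid lower bound} is a map
$\bigL : V(G) \times 2^R \to \mathbb{R}_{\geq 0}$ with $\bigL(r_0,\{r_0\}) = 0$
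such that, whenever $v,w \in V(G)$ and $r_0 \in Y \subseteq X \subseteq R$,
\[
  \bigL(v,X) \leq \bigL(w,Y) + \smt\bigl((X \setminus Y) \cup \{v,w\}\bigr).
\]
\end{definition}

A \emph{label} is a pair $(v,I) \in V(G) \times 2^S$. It has a \emph{value}
$l(v,I)$, a set $b(v,I)$ of predecessors, and the \emph{key}
\[
  \key(v,I) := l(v,I) + \bigL(v, R \setminus I).
\]
The algorithm keeps a queue $N$ and a set $P$ of \emph{permanent} labels.
Figure~\ref{fig:algo} shows the algorithm of \cite{HSV}, with its two kinds of
update written as calls to one procedure. In the call $\offer(y,\lambda,B)$, we
say that $\lambda$ is \emph{offered} to the label $y$.

\begin{figure}[t]
\begin{algorithm}[H]
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
$l(v,I) := 0$ if $I \subseteq \{v\}$, and $l(v,I) := \infty$ otherwise\;
$b(v,I) := \emptyset$ for all labels; \
$N := \{(s,\{s\}) \mid s \in S\}$; \ $P := V(G) \times \{\emptyset\}$\;
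\While{$(r_0,S) \notin P$\label{line:while}}{
  select a label $(v,I) \in N$ of minimum key and move it from $N$ to $P$\;
  \For{\upshape each edge $e = \{v,w\}$ at $v$}{
    $\offer\bigl((w,I),\ l(v,I) + c(e),\ \{(v,I)\}\bigr)$\;
  }
  \For{\upshape each nonempty $J \subseteq S \setminus I$ with $(v,J) \in P$}{
    $\offer\bigl((v,I \cup J),\ l(v,I) + l(v,J),\ \{(v,I),(v,J)\}\bigr)$\;
  }
}
\KwRet{$\backtrack(r_0,S)$}\;
\BlankLine
\Proc{\upshape $\offer(y,\lambda,B)$}{
  \lIf{\upshape $\lambda < l(y)$ and $y \notin P$}
      {$l(y) := \lambda$; \ $b(y) := B$; \ $N := N \cup \{y\}$}
}
\Proc{\upshape $\backtrack(v,I)$}{
  \lIf{$b(v,I) = \{(w,I)\}$}{\KwRet{$\{\{v,w\}\} \cup \backtrack(w,I)$}}
  \lElse{\KwRet{$\bigcup_{x \in b(v,I)} \backtrack(x)$}}
}
\end{algorithm}
\caption{The Dijkstra-Steiner algorithm of \cite{HSV}.}
\label{fig:algo}
\end{figure}

\begin{theorem}[{\cite[Theorem~2]{HSV}}]
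\label{thm:main}
Let $G$ be connected, $c : E(G) \to \mathbb{R}_{>0}$,
$r_0 \in R \subseteq V(G)$, and let $\bigL$ be a valid lower bound. However ties
are broken, the Dijkstra-Steiner algorithm terminates and returns the edge set
of an optimum Steiner tree for $R$. Moreover, $l(v,I) = \smt(\{v\} \cup I)$ for
every permanent label $(v,I)$.
\end{theorem}

\begin{proof}
Replace the condition in line~\ref{line:while} by $N \neq \emptyset$, and call
the result an \emph{exhaustive run}. Values never increase, a permanent label is
never changed or queued again, and every label of finite value lies in
$N \cup P$. So the run ends, and then all labels of finite value are permanent.

\medskip\noindent
(a) \emph{Whenever $l(v,I)$ is finite, $\backtrack(v,I)$ is the edge set of a
connected subgraph that contains $\{v\} \cup I$ and costs at most $l(v,I)$. In
particular, $l(v,I) \geq \smt(\{v\} \cup I)$.}

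\smallskip
Initially, this subgraph is the single vertex $v$. An accepted offer either
attaches an edge to such a subgraph or unites two of them that share a vertex,
and the offered value is the sum of the cost bounds. As predecessors are always
permanent, the subgraphs used do not change afterwards.

\medskip\noindent
(b) \emph{At the end, for all vertices $v$, edges $e = \{v,w\}$ and disjoint
$I,J \subseteq S$,}
\begin{align}
  l(w,I) &\leq l(v,I) + c(e), \label{eq:edge}\\
  l(v,I \cup J) &\leq l(v,I) + l(v,J). \label{eq:merge}
\end{align}

Suppose the selected label $x = (v,I)$ offers $\lambda$ to $y = (w,I')$. Then
$\emptyset \neq I \subseteq I'$ and
$\lambda \geq l(v,I) + \smt((I' \setminus I) \cup \{v,w\})$. This is clear for
an offer along an edge, and otherwise it follows from (a) applied to $(v,J)$.
Validity, with $X = R \setminus I$ and $Y = R \setminus I'$, gives
\begin{equation}
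  \lambda + \bigL(w, R \setminus I') \geq \key(x). \label{eq:key}
\end{equation}
Thus no offer creates a key below the current minimum, and labels are selected
in nondecreasing order of their keys. If $y$ is already permanent, it was
selected earlier, so $\key(y) \leq \key(x)$, and \eqref{eq:key} yields
$l(y) \leq \lambda$. If it is not, the procedure \offer{} itself ensures
$l(y) \leq \lambda$. In both cases, $l(y) \leq \lambda$ holds from then on.

Now \eqref{eq:edge} and \eqref{eq:merge} are trivial if a label on the right has
the empty terminal set or infinite value. Otherwise the labels on the right were
selected, and when the last of them was, the right-hand side was offered to the
label on the left.

\medskip\noindent
(c) \emph{At the end, $l(v,I) \leq c(T)$ for every label $(v,I)$ and every tree
$T$ containing $\{v\} \cup I$.}

\smallskip
We use induction on $|E(T)|$. If $T$ has no edge, then $I \subseteq \{v\}$ and
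$l(v,I) = 0$. Otherwise, deleting an edge $e = \{v,w\}$ splits $T$ into trees
$T_1 \ni v$ and $T_2 \ni w$. With $I_i := I \cap V(T_i)$, we get from
\eqref{eq:merge}, \eqref{eq:edge} and induction
\[
  l(v,I) \leq l(v,I_1) + l(v,I_2) \leq l(v,I_1) + l(w,I_2) + c(e)
         \leq c(T_1) + c(T_2) + c(e) = c(T).
\]

By (a) and (c), every label ends with $l(v,I) = \smt(\{v\} \cup I) < \infty$,
and hence becomes permanent. Any execution of the original loop is an initial
part of an exhaustive run. So it reaches $(r_0,S) \in P$, and its permanent
labels already have their final values. By (a), it returns a connected subgraph
that contains $R$ and costs at most $\smt(R)$. Since costs are positive, this
subgraph has no cycle.
\qed
\end{proof}

It is noted in \cite{HSV} that the selected label $(v,I)$ only needs to have
minimum key among the labels $(w,J) \in N$ with $J \subseteq I$. Our proof
covers this rule as well. Offers go only to supersets, so by \eqref{eq:key} and
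induction, no label $(w,J) \in N$ with $J \subseteq I$ has a key below
$\key(v,I)$ at any time after $(v,I)$ is selected. This again gives
$\key(y) \leq \key(x)$ whenever $x$ makes an offer to a permanent label $y$,
which is all that (b) needs.

For completeness we include the run time bound, with the same count as in
\cite{HSV}. Operations on terminal sets are taken to cost constant time.

\begin{theorem}[{\cite[Theorem~3]{HSV}}]
Under the assumptions of Theorem~\ref{thm:main}, if $\bigL$ can be evaluated in
time $f_{\bigL}$, then the algorithm has an implementation with run time
$\bigO(3^k n + 2^k(n \log n + m) + 2^k n f_{\bigL})$.
\end{theorem}

\begin{proof}
Store $N$ in a Fibonacci heap \cite{FT}, where inserting and decreasing a key
take constant amortized time and extracting the minimum takes logarithmic
amortized time. Each of the $2^{k-1}n$ labels is selected at most once, in time
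$\bigO(k + \log n)$, and needs at most one evaluation of $\bigL$. The two inner
loops inspect at most $2^k m$ edges and $3^{k-1}n$ sets $J$ in total.
Backtracking meets fewer than $2k$ terminal sets, since they form a laminar
family, and at most $n$ labels for each. The bound follows from
$k2^k = \bigO(3^k)$.
\qed
\end{proof}

\section{Pruning}
\label{sec:pruning}

The algorithm in \cite[Section~4]{HSV} also discards labels that cannot be part
of an optimum solution. We show that the induction in (c) never needs such a
label.

\begin{definition}[\cite{HSV}]
A tree $T_1$ is a \emph{$(v,I)$-subtree} of a Steiner tree $T$ for $R$ if $T$ is
the union of $T_1$ and a tree $T_2$ with $V(T_1) \cap V(T_2) = \{v\}$,
$I \subseteq V(T_1)$ and $R \setminus I \subseteq V(T_2)$.
\end{definition}

\begin{theorem}[{\cite[Section~4]{HSV}}]
\label{thm:pruning}
Under the assumptions of Theorem~\ref{thm:main}, allow the algorithm to delete a
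label $(v,I)$ from $N$ whenever $\backtrack(v,I)$ is not the edge set of a
$(v,I)$-subtree of any optimum Steiner tree for $R$. Then it still terminates
and returns the edge set of an optimum Steiner tree for $R$.
\end{theorem}

\begin{proof}
Consider the end of an exhaustive run. Statement (a) is unaffected, and the
proof of (b) gives \eqref{eq:edge} and \eqref{eq:merge} whenever the labels on
the right are permanent. Define the \emph{budget}
\[
  \beta(v,I) := \smt(R) - \smt(\{v\} \cup (R \setminus I)).
\]

First, every label with $l(v,I) \leq \beta(v,I)$ is permanent. We may assume
$I \neq \emptyset$, so the label was put into $N$ on receiving its final value.
Let $H$ be its subgraph from (a), and let $H'$ be an optimum Steiner tree for
$\{v\} \cup (R \setminus I)$. Their union is connected and contains $R$, and
$c(H) + c(H') \leq \smt(R)$. As costs are positive, $H$ and $H'$ are
edge-disjoint and their union is an optimum Steiner tree. Hence they share only
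$v$, and $H$ is a $(v,I)$-subtree. The label could therefore leave $N$ only by
being selected.

Second, (c) holds for all trees with $c(T) \leq \beta(v,I)$. We repeat the
induction, with the same base case and notation. Adding parts of $T$ to an
optimum Steiner tree for $\{v\} \cup (R \setminus I)$ shows
\begin{align*}
  \beta(v,I_1) &\geq \beta(v,I) - c(T_2) - c(e) \geq c(T_1),\\
  \beta(v,I_2) &\geq \beta(v,I) - c(T_1) \geq c(T_2) + c(e),\\
  \beta(w,I_2) &\geq \beta(v,I) - c(T_1) - c(e) \geq c(T_2).
\end{align*}
By induction, $l(v,I_1) \leq c(T_1)$ and $l(w,I_2) \leq c(T_2)$, so both labels
are within budget and permanent. Then \eqref{eq:edge} gives
$l(v,I_2) \leq c(T_2) + c(e)$, so $(v,I_2)$ is permanent too, and
\eqref{eq:merge} gives $l(v,I) \leq c(T)$.

Since $\beta(r_0,S) = \smt(R)$, we can take $T$ to be an optimum Steiner tree
for $R$. Thus $(r_0,S)$ becomes permanent with value at most $\smt(R)$, and we
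conclude as in Theorem~\ref{thm:main}.
\qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses $\bigL$ only to obtain \eqref{eq:key}.
It therefore needs the inequality of Definition~\ref{def:valid} only when
$X = Y$ and $\{v,w\}$ is an edge, or when $v = w$. Neither $\bigL \geq 0$ nor
$\bigL(r_0,\{r_0\}) = 0$ plays a role.

Positivity of the costs enters only in the last sentence of that proof. With
nonnegative costs and no pruning, the algorithm thus returns a cheapest
connected subgraph containing $R$, and any spanning tree of it is an optimum
Steiner tree. Our proof of Theorem~\ref{thm:pruning} does rely on positive
costs.

\end{document}
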